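# A Short Proof that Optimal Recommendation Sets Are Optimal Choice Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Viappiani and Boutilier showed that a slate of options that is best as a recommendation is also best as a myopic query, whether the user responds without error or with constant noise. We give a single short proof for both models. It rests on one observation: among all lotteries that give each entry of a slate probability at least $\beta$, a user with error rate $\beta$ plays the best one. The proof needs no partition of utility space, no computation with the noise weights, and no assumption about ties. We also give a brief proof of the companion bound for logistic noise, and show that the constant-noise theorem fails if slates must contain exactly $k$ distinct options.

## 1 Introduction

A recommender that is unsure of a user's utility function can put a slate of $k$ options to two uses. It can let the user keep the option she picks [6]. Or it can treat her pick as evidence, update its beliefs, and then recommend any feasible option, in which case the slate is judged by its *expected value of information (EVOI)* [2]. The second criterion is harder to optimize, since it contains a further optimization for each response. The main theorem of Viappiani and Boutilier [8, Thm. 2] (journal version [9]) says that, under noiseless or constant-noise responses, a slate that is optimal for the first use is optimal for the second.

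The proof in [8] replaces a query by the slate of recommendations that its responses lead to. To compare the two slates, it cuts utility space into $k^2$ cells, writes both objectives as double sums of conditional expectations, and compares diagonal and off-diagonal cells. Constant noise requires a second, weighted expansion, which is sketched. The noiseless theorem was later proved in the setting of Bayesian optimization, for pairs by Lin et al. [5] and for all $k$ by Astudillo et al. [1]. Their equivalence theorems do not cover constant noise. Recent work in that line computes the value of a pairwise query under probit noise directly [10].

In this paper we keep the replacement slate and the closing chain of inequalities of [8], and simplify the comparison between the slates, which is where the work lies. We use just one property of the query: *every response has probability at least $\beta$*. This property passes at once from the responses to the recommendations they trigger, so we never need to know which option of the query the user prefers. Both expansions then become unnecessary.

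The ingredients have classical counterparts. Replacing a procedure by the menu of its outcomes is the delegation principle of mechanism design [4]. Our Lemma 1 is the description of best replies under minimum-probability constraints that is familiar from Selten's perturbed games [7]. For $\beta=0$ it just bounds a utility by the maximum over the slate, which, as we recall it, is also the argument in the appendix of [1]. We claim no improvement in that special case. Our contribution is to make the whole theorem as easy as its noiseless half. (Our detailed comparison is with [8]; we were unable to consult the proofs in [9].)

## 2 Background: Slates and Choice Queries

Let $\mathbf X$ be a finite set of feasible options. The utility of option $x$ is $u(x;w)$, where the parameter $w$ is drawn from the system's belief $\theta$. We assume only that each $u(x;\cdot)$ is integrable. Since $\theta$ is fixed throughout, we omit it from the notation.

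As in [8, Thm. 2], a *slate* is given by an element of $\mathbf X^k$, with $k$ fixed. A repeated option can be handled in two ways:

- Its copies may be kept as separate entries, so that every slate has exactly $k$ entries.
- Its copies may be merged, as in [8, Sec. 5], so that slates are the nonempty sets of at most $k$ options.

Fix either convention. Our proofs apply to both, with $x\in S$ ranging over the entries of $S$.

When shown $S$, the user selects a random entry $\xi_S$, whose distribution given $w$ is specified by a *response model*. Responses of probability zero are left out of the sums below.

**Definition 1** *The* expected posterior utility *of a slate $S$ is*
$$EPU(S)=\sum_{x\in S}P(\xi_S=x)\,\max_{y\in\mathbf X}E[u(y;w)\mid \xi_S=x].$$

EVOI is $EPU(S)$ minus the constant $\max_y E[u(y;w)]$, so an *optimal query set* is a slate maximizing $EPU$.

For each $x\in S$, let $t(x)$ be an option attaining the maximum in Defn. 1 (any option, if response $x$ has probability zero). By the law of total expectation, $EPU(S)$ is the value of asking $S$ and then recommending $t(\xi_S)$:
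$$EPU(S)=E[u(t(\xi_S);w)].\tag{1}$$

## 3 Recommendation Sets and Response Models

If the user simply keeps what she selects, the slate has the following value.

**Definition 2** *The* expected utility of selection *of a slate $S$ is*
$$EUS(S)=E[u(\xi_S;w)]=\sum_{x\in S}P(\xi_S=x)\,E[u(x;w)\mid \xi_S=x].$$

An *optimal recommendation set* is a slate maximizing $EUS$. Taking $y=x$ in Defn. 1 gives, for every response model,
$$EUS(S)\le EPU(S).\tag{2}$$

Given $w$, the user's *favorite* in a slate is an entry of greatest utility, with ties broken by any measurable rule. The response models of [8] are as follows.

- In the *constant noise model* $R_C$, each entry other than the favorite is selected with a fixed probability $\beta<1/k$, and the favorite receives the rest. The rest is at least $1-(k-1)\beta>\beta$, so every entry has probability at least $\beta$.
- The *noiseless model* $R_{NL}$ is the case $\beta=0$.
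- In the *logistic model* $R_L$, entry $x$ is selected with probability proportional to $e^{\gamma u(x;w)}$, where $\gamma>0$.

## 4 Relating EUS and EPU

We begin with $R_{NL}$ and $R_C$, which we treat together.

**Lemma 1** *Assume $R_{NL}$ or $R_C$. Let $y$ be a random entry of a slate $Z$ such that, given $w$, every entry has probability at least $\beta$. Then $E[u(y;w)]\le EUS(Z)$.*

**Proof**: Fix $w$. In the distribution of $y$, leave probability $\beta$ on each entry other than the favorite, and move the excess to the favorite. This cannot lower expected utility, and the result is exactly the distribution of $\xi_Z$. Now average over $w$. ∎

The main theorem follows.

**Theorem 1** *Assume $R_{NL}$ or $R_C$. If $S^*$ is an optimal recommendation set, then $EPU(S^*)\ge EPU(S)$ for all $S\in\mathbf X^k$.*

**Proof**: Let $Z$ be the slate formed by the recommendations $t(x)$, $x\in S$. Given $w$, every response to $S$ has probability at least $\beta$, so every entry of $Z$ is recommended with probability at least $\beta$. By (1) and Lemma 1, then the optimality of $S^*$, and then (2),
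$$EPU(S)\le EUS(Z)\le EUS(S^*)\le EPU(S^*).\qquad∎$$

The same chain gives the other consequences drawn in [8]. Taking $S=S^*$ shows that the two optimal values are equal. Combining its first inequality with (2) gives $EUS(S)\le EUS(Z)$, so *query iteration*, which repeatedly replaces $S$ by $Z$, never lowers $EUS$.

Moreover, the proof does not use the fact that the responses to $S$ are options. Hence $S^*$ is at least as good as *any* question with $k$ answers, each of which has probability at least $\beta$ given $w$. This includes choice queries about infeasible options. For $\beta=0$, the sufficiency of choice queries among all $k$-response queries is due to Cohn, Singh and Durfee [3]. Random tie-breaking is also covered, since the comparison in Lemma 1 holds for every choice of favorite.

For completeness we also prove the approximate version for logistic responses [8, Thm. 4]. Its constant is derived in [8] by calculus for $k=2$ and stated there for general $k$; it also appears in [1, Thm. 2]. Let $c\ge0$ solve $ce^{c+1}=k-1$, so that $c$ is the Lambert W function at $(k-1)/e$, and put $\Delta=c/\gamma$.

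**Theorem 2** *Assume $R_L$. If $S^*$ is an optimal recommendation set, then $EPU(S^*)\ge EUS(S^*)\ge EPU(S)-\Delta$ for all $S\in\mathbf X^k$.*

**Proof**: Form $Z$ from $S$ as before, and let $M(w)=\max_{z\in Z}u(z;w)$. Fix $w$. For each of the at most $k-1$ entries $z_i$ of $Z$ other than the favorite, put $r_i=\gamma\,(M(w)-u(z_i;w))$. The inequality $s\le e^{s-1}$, applied to $s=r_i-c$, gives
$$\sum_i (r_i-c)\,e^{-r_i}\le (k-1)\,e^{-c-1}=c.$$
Rearranging,
$$M(w)-E[u(\xi_Z;w)\mid w]=\frac1\gamma\cdot\frac{\sum_i r_ie^{-r_i}}{1+\sum_i e^{-r_i}}\le\Delta .$$
Since $t(\xi_S)\in Z$, Eq. (1) yields $EPU(S)\le E[M(w)]\le EUS(Z)+\Delta\le EUS(S^*)+\Delta$. The remaining inequality is (2). ∎

## 5 Slates of Distinct Options

Theorem 1 holds under both readings of $\mathbf X^k$. One might instead restrict both optimization problems to slates of exactly $k$ distinct options. The statement survives this restriction in two cases:

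- Under $R_{NL}$, pad $Z$ with arbitrary options until it has $k$ distinct ones. Lemma 1 still applies because $\beta=0$.
- Under $R_C$ with $k=2$, either $Z$ has two distinct options and the proof is unchanged, or $t$ is a constant $z$. In the latter case $EPU(S)=E[u(z;w)]\le EPU(S^*)$, by taking $y=z$ in Defn. 1.

In general, however, the restricted statement is false.

**Example** Let $k=3$ and $\beta=1/4$. Take three equally likely parameters and four options, with these utilities:

| | $w_1$ | $w_2$ | $w_3$ |
|---|---|---|---|
| $A$ | 0 | 0 | 0 |
| $B$ | −5 | 2 | 2 |
| $C$ | −3 | 3 | −3 |
| $D$ | −1 | −1 | −1 |

The joint probability of $w_j$ and response $x$ is $2/12$ if $x$ is the favorite at $w_j$, and $1/12$ otherwise. Thus $12\,EUS(S)$ is the sum of all entries in the rows of $S$, plus the three column maxima over those rows. For $ABC$, $ABD$, $ACD$ and $BCD$ this equals $1$, $0$, $-3$ and $-3$ respectively. So $ABC$ is the unique best recommendation set of three distinct options.

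As a query, $ABC$ has responses that weight $(w_1,w_2,w_3)$ by $(2,1,1)$, $(1,1,2)$ and $(1,2,1)$, in twelfths. The largest weighted row sums are $0$, $1$ and $1$, so $EPU(ABC)=2/12$. The responses to $ABD$ have weights $(2,1,1)$, $(1,2,2)$ and $(1,1,1)$, with largest weighted row sums $0$, $3$ and $0$. Hence $EPU(ABD)=3/12$, and $ABD$ is a strictly better query.

## 6 Conclusions

We have proved the optimality of recommendation sets as queries, for noiseless and constant-noise responses together, by a single transfer of probability. Asking a query and acting on the answer is a lottery over at most $k$ options, each with probability at least $\beta$. Offering those options directly lets the user play the best such lottery. Under constant noise, the freedom to repeat or merge options is essential. It would be useful to know how much value of information can be lost when an interface insists on $k$ distinct options.
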